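# Sharp Dimension-Free Outlier Amplification in Error-Feedback Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping with error feedback postpones the effect of a large gradient. On a scalar quadratic, one outlier of magnitude $A$ is known to cause a later loss asymptotic to $\eta cA$, where $\eta$ is the step size and $c$ is the clipping threshold. Does this law survive when the residual can rotate? We show that linear amplification survives and that its constant changes. On every positive definite quadratic, in every dimension and for every outlier direction, the peak loss is at least $(1/3-o(1))\eta cA$. The constant $1/3$ is optimal. On every $L$-smooth objective with $\mu$-quadratic growth, convex or not, the guaranteed fraction is $1/(2+\sqrt{L/\mu})$. This is optimal up to an absolute factor, even for strongly convex objectives. Both lower bounds have explicit finite-amplitude forms and extend to general convex update sets and capped residuals. The constant one is recovered for scalar and radial convex objectives with quadratic growth. Finally, with a large residual cap $B$, the worst loss after $m$ corruptions is asymptotic to $m\eta cB$, improving the previous coefficient $m^2$.

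## 1 Introduction

Clipping keeps each update small, and error feedback carries the unused part of a gradient forward. Together they give

$$u_t=\mathrm{clip}_c(g_t+e_t),\qquad x_{t+1}=x_t-\eta u_t,\qquad e_{t+1}=g_t+e_t-u_t. \tag{1}$$

Suppose the method starts at a minimizer, receives one outlier of norm $A$, and sees exact gradients afterward. Anonymous (2026, Theorem 1) proved that the peak loss on $f(x)=\lambda x^2/2$ is asymptotic to $\eta cA$.

The upper bound in that work comes from an energy inequality and holds in any dimension. The lower bound is scalar. On a line, the residual must run out before the iterate reverses, so almost all the stored energy becomes loss. In higher dimensions the gradient can turn the residual without emptying it. The energy might then dissipate while the loss stays small.

We determine how much this can help. Let $P$ be the peak loss and $E$ the energy that the outlier writes to memory. For (1), $E=\eta c(A-c)$. For $L$-smooth objectives with $\mu$-quadratic growth and $\kappa=L/\mu$, we prove the following bounds as $E\to\infty$.

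| Objective | Update set | Lower bound on $P/E$ | Optimality |
|---|---|---|---|
| Quadratic | general | $1/3$ | best absolute constant |
| Arbitrary, possibly nonconvex | general | $1/(2+\sqrt\kappa)$ | best order in $\kappa$ |
| $\mu$-strongly convex | ball | $1/\kappa$ | exact as $\kappa\to1$ |
| Convex, scalar or radial | ball | $1$ | exact |

The last row contains the earlier scalar law. The optimality statements show that this law is false for general quadratics, and that no positive absolute constant works for all strongly convex objectives.

The argument has three parts. First, we prove that the stored energy can decrease only slowly, and combine this with a discrete virial identity. Second, we construct objectives that keep the loss near the resulting lower bounds for all time, at any fixed step size $\eta<2/L$. These constructions are the main technical work. Third, we find the exact leading coefficient for several corruptions.

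**Scope.** The results concern the largest loss along a trajectory after finitely many gradient errors. The lower bounds hold for each individual objective and outlier. Optimality refers to bounds that are uniform in the dimension.

## 2 Related work

**Clipping with residual feedback.** Recursion (1) is the U-Clip method of Elesedy and Hutter (2023), who bound its residual and regret for coordinate clipping with bounded gradients. The closest work is Anonymous (2026). The single-outlier experiment, the residual cap, and the decreasing support-function energy used below all come from that paper. Its lower bound is for scalar quadratics, and it leaves open whether its bound for several corruptions is tight. Analyses of error feedback for contractive compressors (Karimireddy et al., 2019) do not cover a fixed clipping radius. Jiang et al. (2026) study corrupted gradients for clipped SGD. Mohammadi et al. (2021) quantify transient growth for accelerated methods.

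**Mechanical analogies.** While clipping is active, (1) resembles a weakly damped particle whose kinetic energy is the norm of its momentum. Optimizers with nonquadratic kinetic energies appear in Maddison et al. (2018) and Chen et al. (2024). Our averaging argument adapts the virial theorem of Clausius (1870). Kowalski and Rembieliński (2010) solve the undamped isotropic oscillator with this kinetic energy. Vieira and Michtchenko (2018) give numerical evidence of chaos in anisotropic relativistic oscillators, so explicit trajectories should not be expected here.

**Tools for the constructions.** The quadratic example consists of many oscillators coupled through one norm, as in the Kirchhoff string equation. The idea of controlling such a coupling through integrable oscillatory integrals goes back to Greenberg and Hu (1980); see the survey of Matsuyama and Ruzhansky (2014). Their argument is for small data. Our coupling is not small, and our system is discrete and damped, so we prove the required estimates directly. The strongly convex example uses the interpolation theorem of Taylor et al. (2017), stated in Appendix C.

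## 3 Setup and stored energy

Let $f:\mathbb R^d\to\mathbb R$ be differentiable. Translate its minimizer and minimum value to zero, and assume

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad f(0)=0,\qquad f(x)\ge\frac\mu2\|x\|^2, \tag{2}$$

where $0<\mu\le L$. Put $\kappa=L/\mu$, fix $0<\eta<2/L$, and let $\alpha=1-L\eta/2$. Smoothness and nonnegativity give $\|\nabla f\|^2\le2Lf$.

The update set $K$ is compact and convex, with

$$\rho\mathbb B_2\subseteq K\subseteq R\mathbb B_2,\qquad 0<\rho\le R. \tag{3}$$

Write $\mathrm P_K$ for Euclidean projection and $h_K(z)=\max_{u\in K}\langle u,z\rangle$, so that $h_K(z)\ge\rho\|z\|$. For a memory budget $b\in[0,\infty]$, the method is

$$\begin{aligned}u_t&=\mathrm P_K(g_t+e_t),& x_{t+1}&=x_t-\eta u_t,\\ e_{t+1}&=\beta_t(g_t+e_t-u_t),& d_t&=(1-\beta_t)(g_t+e_t-u_t).\end{aligned} \tag{4}$$

Here $\beta_t$ is the largest number in $[0,1]$ for which $h_K(e_{t+1})\le b$. Euclidean clipping with residual cap $B$ is the case $K=c\mathbb B_2$, $b=cB$. Coordinate, block, and spectral clipping are also included.

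We always start from $x_0=e_0=0$. Except in Section 6, $g_0$ is arbitrary and $g_t=\nabla f(x_t)$ for $t\ge1$. Define

$$P=\sup_{t\ge0}f(x_t),\qquad E=\eta h_K(e_1),\qquad \delta=\left(\frac{R^4}{\rho^2\mu E}\right)^{1/4}. \tag{5}$$

For Euclidean clipping with $\|g_0\|=A>c$, we have $E=\eta c\min\{A-c,B\}$ and $\delta^4=c^2/(\mu E)$.

**Normalization for the ball.** Divide positions by $\eta c$, gradients and residuals by $c$, and function values by $\eta c^2$. This reduces the Euclidean case to $\eta=c=1$ and $L<2$, without changing $\kappa$, $\delta$, or $P/E$. For $t\ge1$ put $v_t=x_t-x_{t-1}$ and $r_t=\|e_t\|$. Then $e_t=-r_tv_t$, and $\|v_t\|=1$ whenever $r_t>0$. Without a cap, a saturated step is

$$(r_{t+1}+1)v_{t+1}=r_tv_t-g_t. \tag{6}$$

## 4 Sharp loss spikes in arbitrary dimension

**Theorem 1 (Amplification of every outlier).** *Assume (2)–(4) and $E>0$. Then*

$$\frac{1-4\delta}{2+\sqrt\kappa}\,E\ \le\ P\ \le\ E+\frac{L\eta^2R^2}{2}. \tag{7}$$

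*If $f$ is quadratic, then*

$$P\ge\frac{1-4\delta}{3}\,E. \tag{8}$$

*If $K=c\mathbb B_2$, $f$ is convex, and the angle between $x$ and $\nabla f(x)$ is at most $\vartheta<\pi/2$ for all $x\ne0$, then*

$$P\ge\left(\frac{1-\sin\vartheta}{1+\sin\vartheta}-20\delta^2\right)E. \tag{9}$$

*In particular, Euclidean clipping gives $P\ge(1/\kappa-20\delta^2)E$ for $\mu$-strongly convex $f$. For scalar or radial convex $f$, it gives $P/E\to1$ as $E\to\infty$.*

The upper bound in (7) follows from the energy inequality of Anonymous (2026). The lower bounds are new. The next theorem shows that the fractions in (7) and (8) reflect actual trajectories.

**Theorem 2 (Optimality).** *There is an absolute constant $C$ with the following property. Fix $\kappa=L/\mu\ge2$, $0<\eta<2/L$, and $c>0$, and use (1). For every sufficiently large $A$:*

*(a) There are a finite-dimensional quadratic with Hessian spectrum in $[\mu,L]$ and an outlier of norm $A$ such that*

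$$P\le\left(\frac13+\frac{C}{\log\kappa}\right)\eta cA. \tag{10}$$

*On a Hilbert space, a single quadratic and a single outlier direction work for all sufficiently large $A$.*

*(b) There are a finite-dimensional $L$-smooth, $\mu$-strongly convex objective and an outlier of norm $A$ such that*

$$P\le\frac{C}{\sqrt\kappa}\,\eta cA. \tag{11}$$

**Proof mechanism.** An excursion lasts about $\sqrt A$ steps, while dissipating the energy takes about $A$ steps. Over an intermediate horizon, the average memory energy nearly equals the average of $\langle x_t,\nabla f(x_t)\rangle$. On a quadratic this is twice the average loss, so the loss holds one third of the total energy. Section 5 makes this precise, and Appendix A proves (9).

For (10), we spread the outlier almost uniformly over the logarithm of the spectrum. Different frequency bands fall out of phase at different times, and the loss rises toward its average with almost no overshoot. Appendix B shows that the nonlinear coupling cannot produce a later spike.

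For (11), the iterate follows a curve of radius about $D$ on a steep part of the objective. In normalized units, turning a residual of size $A$ requires a gradient of size $A/D$. Smoothness permits this at a loss of order $A^2/(LD^2)$, while strong convexity requires a loss of order $\mu D^2$. Balancing the two gives $A/\sqrt\kappa$. Appendix C constructs the curve and the objective.

## 5 A reverse energy inequality and a virial identity

We use the energy of Anonymous (2026) and a version in which the position lags by one step:

$$\mathcal V_t=f(x_t)+\eta h_K(e_t),\qquad W_t=f(x_{t-1})+\eta h_K(e_t).$$

Note that $W_1=E$ and $\mathcal V_1-E=f(x_1)\le L\eta^2R^2/2\le\eta R^2$.

**Lemma 3 (Two-sided energy control).** *For $t\ge1$,*

$$\mathcal V_{t+1}\le\mathcal V_t-\eta\alpha\|u_t\|^2-\eta h_K(d_t), \tag{12}$$

$$W_t\ge E-2\eta R^2t. \tag{13}$$

Inequality (12) is the exact-gradient case of Anonymous (2026, Theorem 2). We include its proof, which applies to any step with an exact gradient and also holds in Hilbert space.

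*Proof.* Optimality of the projection gives $\langle u_t,e_{t+1}\rangle=h_K(e_{t+1})$ and $\langle u_t,d_t\rangle=h_K(d_t)$. Since $u_{t-1},u_t\in K$ and $e_{t+1}-e_t=g_t-u_t-d_t$,

$$\langle u_{t-1},g_t-u_t-d_t\rangle\le h_K(e_{t+1})-h_K(e_t)\le\langle u_t,g_t-u_t-d_t\rangle. \tag{14}$$

Smoothness at $x_t$ gives

$$\begin{aligned}f(x_{t+1})&\le f(x_t)-\eta\langle g_t,u_t\rangle+\tfrac12L\eta^2\|u_t\|^2,\\ f(x_{t-1})&\le f(x_t)+\eta\langle g_t,u_{t-1}\rangle+\eta R^2.\end{aligned}$$

The first line and the right side of (14) prove (12). The second line and the left side of (14) give

$$W_{t+1}-W_t\ge-2\eta R^2-\eta h_K(d_t).$$

It remains to bound the discarded mass. If $d_s\ne0$ for some $s\ge1$, then $h_K(e_{s+1})=b\ge h_K(e_1)$, so $\mathcal V_{s+1}\ge E$. Summing (12) gives

$$\eta\sum_{t=1}^sh_K(d_t)\le\mathcal V_1-E\le\eta R^2.$$

This holds for every such $s$, so it bounds the entire sum. Summing the increments of $W_t$ proves (13). □

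*Proof of (7) and (8).* By (12), $P\le\mathcal V_1$, which is the upper bound. For the lower bounds we use

$$\langle x,\nabla f(x)\rangle\le qf(x). \tag{15}$$

For a quadratic this holds with $q=2$. In general it holds with $q=1+\sqrt\kappa$. To see this, put $\phi(x)=f(x)-\mu\|x\|^2/2$. By (2),

$$0\le\phi(x-x/q)\le\phi(x)-\frac1q\langle x,\nabla\phi(x)\rangle+\frac{L-\mu}{2q^2}\|x\|^2.$$

Multiplying by $q$ and using $(L-\mu)/q=\mu(q-2)$ gives (15).

The recursion gives the exact virial identity

$$\langle x_t,e_{t+1}\rangle-\langle x_{t-1},e_t\rangle=\langle x_t,g_t-u_t-d_t\rangle-\eta h_K(e_t). \tag{16}$$

All iterates have norm at most $D=\sqrt{2\mathcal V_1/\mu}$. Also, (12) implies

$$\|e_{n+1}\|+\sum_{t=1}^n\|d_t\|\le\frac{\mathcal V_1}{\eta\rho}.$$

Sum (16) over $1\le t\le n$ and apply (13) and (15). Since $x_0=0$,

$$E-\eta R^2(n+1)\le\frac1n\sum_{t=1}^nW_t\le(1+q)P+DR+\frac{D\mathcal V_1}{\eta\rho n}. \tag{17}$$

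We may assume $\delta\le1/4$. Then $\eta R^2\le2R^2/\mu\le2\delta^4E$, so $\mathcal V_1\le1.01E$ and

$$D\le1.5\sqrt{E/\mu}=1.5\,\delta^2E\rho/R^2.$$

Choose $n=\lceil\delta E/(\eta R^2)\rceil$. Inequality (17) becomes

$$(1+q)P\ge\big(1-\delta-4\delta^4-1.5\delta^2-1.52\delta\big)E\ge(1-4\delta)E.\qquad\square$$

## 6 Several outliers with capped memory

For $m$ corruptions and a start at the minimizer, Anonymous (2026, Theorem 4) gives the bound $m^2(\eta b+L\eta^2R^2/2)$. The correct leading coefficient of $\eta b$ is $m$.

**Theorem 4 (Dependence on the number of corruptions).** *Let $b<\infty$. Suppose at most $m\ge1$ gradients are replaced by arbitrary vectors, possibly adaptively. Then*

$$P\le\left(\sqrt{m\eta b}+m\eta R\sqrt{L/2}\right)^2. \tag{18}$$

*For Euclidean clipping on $f(x)=\lambda x^2/2$, with $m$ and $\eta\lambda\in(0,2)$ fixed, the supremum of $P$ over such corruptions is asymptotic to $m\eta cB$ as $B/c\to\infty$.*

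*Proof.* Put $s=\eta R\sqrt{L/2}$. An exact step does not increase $\mathcal V_t$. At any step, smoothness and $\|\nabla f\|^2\le2Lf$ give $f(x_{t+1})\le(\sqrt{f(x_t)}+s)^2$. Suppose $\sqrt{\mathcal V_t}\le\sqrt{j\eta b}+js$ after $j$ corruptions. One more corruption gives

$$\mathcal V_{t+1}\le\big(\sqrt{j\eta b}+(j+1)s\big)^2+\eta b\le\big(\sqrt{(j+1)\eta b}+(j+1)s\big)^2.$$

Induction from $\mathcal V_0=0$ proves (18).

For the lower bound, normalize $\eta=c=1$ and take $g_0=-(B+1)$. Then $x_1=1$ and $e_1=-B$. If $x_t=t$ and $r_t\ge1+\lambda t$, an exact step gives $x_{t+1}=t+1$ and $r_{t+1}=r_t-1-\lambda t$. Whenever $r_t<1+\lambda t$, use a corruption $g_t=-(B+1)$. It gives $x_{t+1}=t+1$ and restores $r_{t+1}=B$.

Let $n$ be the first time a corruption is needed after all $m$ have been used. For each corruption, $B$ is less than the sum of $1+\lambda t$ over the following steps, up to and including the next time one is needed. Hence

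$$mB<\sum_{t=1}^n(1+\lambda t)\le f(x_n)+2n.$$

Since $n=\sqrt{2f(x_n)/\lambda}$, we obtain $f(x_n)\ge(1-o(1))mB$. This matches (18). □

## 7 Discussion and Limitations

Under smoothness and quadratic growth, every sufficiently large stored outlier returns as a proportional loss. Rotation of the residual can reduce the peak by a factor of three on quadratics, and by a factor of order $\sqrt\kappa$ in general. Asymptotically it can do no more. A loss guarantee independent of the outlier therefore requires a finite budget in (4) for every objective satisfying (2).

Some questions remain open. The finite-dimensional examples in Theorem 2 depend on $A$ and have dimension $O(A/c)$, so better constants may hold in a fixed dimension. For quadratics we identify the optimal absolute constant, but not the optimal constant for each $\kappa$. For strongly convex objectives the optimal fraction is determined up to an absolute factor. Persistent noise, momentum, and varying step sizes are not treated.

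## Reproducibility Statement

All claims are proved in Sections 5 and 6 and the appendices. None depends on a numerical experiment.

## A Proof of the angle bound

Normalize $\eta=c=1$. We may assume $P\le E$. Put

$$\gamma=\frac{1-\sin\vartheta}{1+\sin\vartheta},\qquad\psi=\frac\pi4-\frac\vartheta2.$$

Then $\cos(\psi+\vartheta)=\sin\psi$ and $2\sin^2\psi=1-\sin\vartheta$.

Let $n\ge1$ be the first index at which either $r_{n+1}=0$ or the angle between $x_n$ and $v_{n+1}$ exceeds $\psi$. For $1\le t<n$, the angle conditions and convexity give

$$\|x_{t+1}\|\ge\|x_t\|+1/\sqrt2,\qquad f(x_{t+1})-f(x_t)\ge\|g_t\|\sin\psi.$$

We have $\|x_1\|=1$ and $\|x_t\|\le\sqrt{2E/\mu}$. Thus $n$ is finite, and

$$n\le2\sqrt{E/\mu}=2\delta^2E,\qquad\sum_{t=1}^{n-1}\|g_t\|\le\frac P{\sin\psi}.$$

For the ball, $e_{t+1}=s_t(e_t+g_t)$ for some $s_t\in[0,1]$, with or without a cap. Since $e_t$ is parallel to $x_t-x_{t-1}$, the exterior products satisfy

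$$x_t\wedge e_{t+1}=s_t\,(x_{t-1}\wedge e_t+x_t\wedge g_t).$$

Starting from $x_0\wedge e_1=0$ and using the monotonicity of $\|x_t\|$, we get

$$\|x_n\wedge e_{n+1}\|\le\|x_n\|\sin\vartheta\left(\frac P{\sin\psi}+\|g_n\|\right). \tag{19}$$

We claim that

$$r_{n+1}\le(\gamma^{-1}-1)P+\frac{3\|g_n\|}{\sin\psi}. \tag{20}$$

There are three cases.

- If $r_{n+1}=0$, the claim is immediate.
- If the angle between $x_n$ and $v_{n+1}$ lies in $(\psi,\pi/2]$, the left side of (19) is at least $\|x_n\|r_{n+1}\sin\psi$. The claim follows because $\sin\vartheta/\sin^2\psi=\gamma^{-1}-1$.
- If the angle is obtuse, then $\langle x_n,r_nv_n-g_n\rangle<0$. The vector $x_n=x_{n-1}+v_n$ lies in the convex cone of half-angle $\psi$ around $v_n$. Hence $r_n\le\sqrt2\|g_n\|$ and $r_{n+1}\le r_n+\|g_n\|\le3\|g_n\|$.

By (13), $P+r_{n+1}\ge W_{n+1}\ge E-4n$. Insert (20) and multiply by $\gamma$. We have $\gamma/\sin\psi\le2\sin\psi\le\sqrt2$ and $\|g_n\|\le2\sqrt E\le2\sqrt2\,\delta^2E$. Therefore

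$$P\ge\gamma E-8\delta^2E-12\delta^2E,$$

which is (9).

Scalar and radial convex functions have $\vartheta=0$. If $f$ is $\mu$-strongly convex, cocoercivity of the gradient of $f-\mu\|\cdot\|^2/2$ gives

$$\left\|\nabla f(x)-\tfrac{L+\mu}2x\right\|\le\tfrac{L-\mu}2\|x\|.$$

We may therefore take $\sin\vartheta=(\kappa-1)/(\kappa+1)$, for which $\gamma=1/\kappa$. This completes the proof of Theorem 1. □

## B Proof that one third is optimal

Normalize $\eta=c=1$ and put $N=\frac12\log(\kappa/4)$. The bound $P\le A$ always holds by (7). By enlarging the constant in (10), we may assume that $N$ exceeds any given absolute constant.

In this appendix, $C$ denotes an absolute constant. Constants in $O(\cdot)$ may depend on $L$ and $N$, but not on $A$ or any time index. We take $A$ large with $L$ and $N$ fixed.

### B.1 The objective

Fix a random variable $U$ with a $C^\infty$ density supported in $[1/2,1]$. Let $\xi$ be independent of $U$ and uniform on $[0,N]$. Let $\nu$ be the law of $\omega=\sqrt L\,Ue^{-\xi}$. It has a smooth density supported in $I=[\sqrt\mu,\sqrt L]$. On the real Hilbert space $L^2(\nu)$, take

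$$f(x)=\frac12\int\omega^2x(\omega)^2\,d\nu,\qquad g_0\equiv-A.$$

Define the Schwartz functions

$$\Phi(\tau)=\int\cos(2\omega\tau)\,d\nu,\qquad k(\tau)=-\Phi'(\tau)=\int2\omega\sin(2\omega\tau)\,d\nu.$$

Put $\Psi(s)=\mathbb E\cos(2Us)$ and $C_0=\int_0^\infty|\Psi(s)-\mathbf 1_{[0,1]}(s)|\,ds/s<\infty$. For $\tau>0$,

$$\Phi(\tau)=\frac1N\int_{\sqrt Le^{-N}\tau}^{\sqrt L\tau}\Psi(s)\frac{ds}s,\qquad\tau k(\tau)=\frac{\Psi(\sqrt Le^{-N}\tau)-\Psi(\sqrt L\tau)}N.$$

Replacing $\Psi$ by $\mathbf 1_{[0,1]}$ would give $\Phi\ge0$ and $\int_0^\infty|k|=1$. Consequently, for $N\ge20C_0$,

$$|k(\tau)|\le\frac2{N\tau},\qquad\Phi(\tau)\ge-\frac{C_0}N,\qquad M:=\int_0^\infty|k|\le1+\frac{2C_0}N\le1.1. \tag{21}$$

Set $r_0=A$ and $v_0\equiv1$ by convention. Lemma 3 gives

$$f(x_t)+r_t\le A,\qquad\|\nabla f(x_t)\|\le2\sqrt A. \tag{22}$$

Let $T$ be the first time with $r_T<A/5$. By (22), every step $t<T$ is saturated, and

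$$(r_{t+1}+1)v_{t+1}=r_tv_t-\omega^2x_t,\qquad x_{t+1}=x_t+v_{t+1},\qquad\int v_{t+1}^2\,d\nu=1. \tag{23}$$

By (12), $T\le1+A/\alpha$. By (23), $|r_{t+1}-r_t|\le2\sqrt A+1$. In particular, $A/6\le r_t\le A$ for $t\le T$.

### B.2 Reduction to a perturbed rotation

Let $\mathcal A$ be the space of functions on $I$ of the form

$$F(\omega)=\int e^{2i\omega\tau}\,m(d\tau),$$

where $m$ is a finite **real** signed measure. Let $\|F\|_{\mathcal A}$ be the infimum of the total variation of $m$ over all such representations. This is a real Banach algebra, and its norm dominates the supremum norm. Conjugation and multiplication by $e^{i\omega s}$ are isometries.

Since $0\notin I$, every smooth complex function on $I$ extends to a smooth compactly supported function with $F(-\omega)=\overline{F(\omega)}$. Fourier inversion shows that it belongs to $\mathcal A$. In particular, multiplication by $i$, $\omega$, or $1/\omega$ is bounded. Errors in identities between functions of $\omega$ are measured in $\mathcal A$.

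Define the scalars

$$h=A^{-1/2},\quad h_t=r_t^{-1/2},\quad a_t=\frac{r_t-r_{t+1}-2/3}{4r_t},\quad\epsilon_t=h^3+h|a_t|,$$

and the sums $\sigma_t=\sum_{s<t}h_s$ and $\Theta_t=\sum_{s<t}|a_s|$. For $t<T$, we have $h\le h_t\le\sqrt5h$ and $a_t=O(h)$, so $a_t^2=O(\epsilon_t)$. Taylor expansion gives

$$\frac{r_t}{r_{t+1}+1}=1+4a_t-\frac{h_t^2}3+O(\epsilon_t),\qquad\frac{h_{t+1}}{h_t}=1+2a_t+\frac{h_t^2}3+O(\epsilon_t).$$

The functions $x_t$ and $v_t$ are real polynomials in $\omega^2$. Put

$$w_t=\omega h_t\left(x_t-\frac{v_t}2\right),\qquad z_t=v_t+\frac{h_tw_t}{3\omega}+iw_t.$$

Both $v_t$ and $w_t$ have $\mathcal A$-norm $O(\|z_t\|_{\mathcal A})$. With $\varphi=\omega h_t$, equation (23) reads

$$v_{t+1}=\frac{r_t}{r_{t+1}+1}\left(v_t-\varphi w_t-\frac{\varphi^2}2v_t\right),\qquad w_{t+1}=\frac{h_{t+1}}{h_t}\left(w_t+\frac\varphi2(v_t+v_{t+1})\right).$$

Thus, up to errors $O(\epsilon_t\|z_t\|_{\mathcal A})$,

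$$\begin{aligned}v_{t+1}&=(1-\varphi^2/2+4a_t-h_t^2/3)v_t-\varphi w_t,\\ w_{t+1}&=(1-\varphi^2/2+2a_t+h_t^2/3)w_t+\varphi v_t,\\ \frac{h_{t+1}w_{t+1}}{3\omega}&=\frac{h_tw_t}{3\omega}+\frac{h_t^2}3v_t.\end{aligned} \tag{24}$$

The terms $h_t^2v_t/3$ cancel between the first and third lines. In the second line, $\varphi v_t+h_t^2w_t/3=\varphi\operatorname{Re}z_t$. Hence

$$z_{t+1}=e^{i\omega h_t}z_t+a_t(3z_t+\bar z_t)+O(\epsilon_t\|z_t\|_{\mathcal A}).$$

The rescaled function $\zeta_t=\exp(-3\sum_{s<t}a_s)z_t$ therefore satisfies

$$\zeta_{t+1}=e^{i\omega h_t}(\zeta_t+a_t\bar\zeta_t)+O(\epsilon_t\|\zeta_t\|_{\mathcal A}),\qquad\zeta_0=1+O(h). \tag{25}$$

Let $n\le T$ be the largest index with $\Theta_n\le1/6$. We will show that $n=T$. Since $T=O(h^{-2})$,

$$\sum_{t<n}\epsilon_t=O(h).$$

Define the error-free sequence by $Z_0=1$ and $Z_{t+1}=e^{i\omega h_t}(Z_t+a_t\bar Z_t)$. The discrete Gronwall inequality applied to (25) gives $\zeta_t=O(1)$ and then $\zeta_t=Z_t+O(h)$ for $t\le n$.

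By induction, $Z_t$ is a finite sum $\sum_l c_le^{i\omega s_l}$ with real coefficients, $|s_l|\le\sigma_t$, and $\sum_l|c_l|\le e^{\Theta_t}$. It follows that $\||Z_t|^2\|_{\mathcal A}\le e^{2\Theta_t}$, and that $Z_t^2$ has a representing measure $m_t$ with

$$\operatorname{supp}m_t\subseteq[-\sigma_t,\sigma_t],\qquad\|m_t\|_{\rm TV}\le e^{2\Theta_t},\qquad m_t(\mathbb R)=\Big(\sum_lc_l\Big)^2\ge0. \tag{26}$$

Square (25) and iterate. There are functions $R_s=O(\epsilon_s)$ such that, for $j\le t\le n$,

$$\zeta_t^2=e^{2i\omega(\sigma_t-\sigma_j)}\zeta_j^2+\sum_{s=j}^{t-1}e^{2i\omega(\sigma_t-\sigma_s)}\big(2a_s|Z_s|^2+R_s\big). \tag{27}$$

We also need an equation for $a_t$. Square the first line of (24) and integrate, using $\int v_t^2\,d\nu=\int v_{t+1}^2\,d\nu=1$. Substitute

$$2\varphi v_tw_t=\varphi\operatorname{Im}z_t^2-\tfrac23h_t^2w_t^2,\qquad v_t^2-w_t^2=\operatorname{Re}z_t^2+O(h).$$

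For $t<n$, the result is

$$8a_t=h_t\int\omega\operatorname{Im}z_t^2\,d\nu+h_t^2\int\left(\omega^2+\tfrac23\right)\operatorname{Re}z_t^2\,d\nu+O(\epsilon_t). \tag{28}$$

### B.3 The total coupling is bounded

For $F\in\mathcal A$ with representing measure $m$, define

$$\mathcal T[F](\tau)=\int2\omega\operatorname{Im}\big(Fe^{2i\omega\tau}\big)\,d\nu=\int k(\tau+s)\,m(ds).$$

Its $L^1(\mathbb R)$ norm is at most $2M\|F\|_{\mathcal A}$, and that of its derivative is at most $\|k'\|_1\|F\|_{\mathcal A}$. A Riemann sum for $|\mathcal T[F]|$ differs from the integral by at most the mesh times the total variation. Hence

$$\sum_{t=s}^{n-1}h_t\,|\mathcal T[F](\sigma_t-\sigma_s)|\le(2M+O(h))\|F\|_{\mathcal A}. \tag{29}$$

If $F$ is real-valued, then $\mathcal T[F]$ is odd. Only nonnegative arguments occur in (29), so in this case $2M$ can be replaced by $M$.

The second integral in (28) equals $\mathcal T[\chi z_t^2](0)$, where $\chi=i(\omega^2+2/3)/(2\omega)\in\mathcal A$. By (27) with $j=0$ and (29),

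$$\sum_{t<n}h_t\,|\mathcal T[\chi\zeta_t^2](0)|=O(1).$$

The second terms in (28) thus have absolute sum $O(h)$.

For the first term in (28), insert (27) and use the real-valued case of (29) for $|Z_s|^2$. The contributions of the $R_s$ and of $\zeta_j^2-Z_j^2$ sum to $O(h)$, again by (29). For $j\le t\le n$ and any $J\subseteq\{j,\dots,t-1\}$, we obtain

$$16\sum_{s\in J}e^{-6\Theta_s}|a_s|\le\sum_{s\in J}h_s\,|\mathcal T[Z_j^2](\sigma_s-\sigma_j)|+2M\sum_{s=j}^{t-1}e^{2\Theta_s}|a_s|+O(h). \tag{30}$$

Take $j=0$, $t=n$, and $J=\{0,\dots,n-1\}$. Since $Z_0=1$ is real, the first sum on the right is at most $M+O(h)$. The other two sums are left Riemann sums of monotone functions of $\Theta$. Therefore

$$\tfrac83\big(1-e^{-6\Theta_n}\big)\le Me^{2\Theta_n}+O(h).$$

If $n<T$, then $\Theta_n=1/6-O(h)$, because $a_n=O(h)$. This is impossible for large $A$, since

$$\tfrac83(1-e^{-1})>1.68,\qquad1.1\,e^{1/3}<1.54.$$

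Hence $n=T$.

### B.4 Each time scale carries little coupling

Fix $1\le t\le T$. For $\ell\ge1$, let $j_\ell$ be the largest index with $\sigma_{j_\ell}\le4^{-\ell}\sigma_t$, and put $Y_\ell=\Theta_t-\Theta_{j_\ell}$.

Apply (30) with $j=j_{\ell+1}$ and $J=\{j_\ell+1,\dots,t-1\}$. For $s\in J$, we have $\sigma_j\le\sigma_s/4$. By (26), $\mathcal T[Z_j^2](\sigma_s-\sigma_j)$ involves $k$ only on $[\sigma_s/2,\sigma_s]$. Its absolute value is at most $4e^{1/3}/(N\sigma_s)$ by (21).

For $s\ge1$, we have $h_s/\sigma_s\le\sqrt5$, and so $h_s/\sigma_s\le2\log(\sigma_{s+1}/\sigma_s)$. Summing gives $\sum_{s\in J}h_s/\sigma_s\le2\ell\log4$. The one term of $Y_\ell$ omitted from $J$ is $O(h)$. Thus

$$Y_\ell\le\frac{C\ell}N+\frac{Me^{4/3}}8\,Y_{\ell+1}+O(h).$$

The coefficient of $Y_{\ell+1}$ is less than $0.53$, and every $Y_\ell$ is at most $1/6$. Iteration gives

$$Y_1\le C/N+O(h). \tag{31}$$

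### B.5 The loss bound

Use (27) with $j=j_1$. By (31), its sum has supremum norm at most $C/N+O(h)$. Hence

$$\int\operatorname{Re}\zeta_t^2\,d\nu\ge\int\Phi(\sigma_t-\sigma_j+\tau)\,m_j(d\tau)-C/N-O(h).$$

The argument of $\Phi$ lies in $[\sigma_t/2,\sigma_t]$. On this interval, $\Phi$ differs from $\Phi(\sigma_t)$ by at most $(2\log2)/N$. Moreover, $\Phi(\sigma_t)m_j(\mathbb R)\ge-C/N$ by (21) and (26). Since $z_t^2$ equals $\zeta_t^2$ times a positive scalar at most $e$, we conclude that

$$\int\operatorname{Re}z_t^2\,d\nu\ge-C/N-O(h).$$

By the definition of $z_t$, the left side is $1-2f(x_t)/r_t+O(h)$. For large $A$ and $\varepsilon=C/N$, with a larger absolute constant $C$, this gives

$$2f(x_t)\le(1+\varepsilon)r_t\qquad(1\le t\le T).$$

Together with (22), it yields $f(x_t)\le(1/3+\varepsilon)A$ for $t\le T$. For $t\ge T$, monotonicity of the energy gives

$$f(x_t)\le\mathcal V_T\le\frac{3+\varepsilon}2\cdot\frac A5\le\left(\frac13+\varepsilon\right)A.$$

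This proves (10) on $L^2(\nu)$, with an objective and an outlier direction independent of $A$.

Finally, restrict $f$ to the polynomials in $\omega^2$ of degree at most $T$. This is a quadratic in dimension $T+1$ with Hessian spectrum in $[\mu,L]$. The subspace contains all iterates, residuals, and gradients through time $T$, so the trajectory through time $T$ is unchanged. The same value $\mathcal V_T$ bounds all later losses. This proves Theorem 2(a). □

## C Proof that the condition-number dependence is optimal

Normalize $\eta=c=1$. All constants in this appendix, including those in $O(\cdot)$, are absolute. We prescribe a trajectory and then fit an objective to it.

**Interpolation theorem** (Taylor et al., 2017, Theorem 4, rearranged). *Let $0\le\mu<L<\infty$, and let $(x_i,y_i,f_i)$ be finitely many triples in $\mathbb R^d\times\mathbb R^d\times\mathbb R$. There is an $L$-smooth, $\mu$-strongly convex $f$ with $f(x_i)=f_i$ and $\nabla f(x_i)=y_i$ if and only if, for all $i,j$,*

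$$f_j-f_i-\langle y_i,x_j-x_i\rangle\ge\frac\mu2\|x_j-x_i\|^2+\frac{\|y_j-y_i-\mu(x_j-x_i)\|^2}{2(L-\mu)}. \tag{32}$$

### C.1 The curve

Write $\Delta(s,t)=\min\{1,|s-t|\}$.

**Lemma 5.** *There are smooth maps $X:[0,\infty)\to L^2(\mathbb R)$ and $F:[0,\infty)\to[0,2]$, bounded together with each of their derivatives, and a constant $m_*\ge1$, such that*

$$\|X'\|\equiv1,\qquad X(0)=X''(0)=0,\qquad F(0)=F'(0)=0,$$

*and, for all $s,t\ge0$ and $m\ge m_*$,*

$$F(t)-F(s)-\big\langle F'(s)X'(s)-mX''(s),\,X(t)-X(s)\big\rangle\ge\tfrac12\Delta(s,t)^2. \tag{33}$$

*Proof.* Let $H(s)\in L^2(\mathbb R)$ be the function $y\mapsto(2/\pi)^{1/4}e^{-(y-s)^2}$. With $u=t-s$, we have $\langle H(s),H(t)\rangle=e^{-u^2/2}$. Differentiation gives $\|H'\|=1$ and

$$\langle H''(s),H'(t)\rangle=G(u):=(3u-u^3)e^{-u^2/2},$$

$$\langle H''(s),H(t)-H(s)\rangle=1+(u^2-1)e^{-u^2/2}.$$

The function $G$ is odd, and $G(u)\ge u$ on $[0,1]$. The second expression is at least one when $|u|\ge1$.

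For a small $\ell>0$, choose a smooth function $\tau$ with $\tau(s)=s$ for $s\ge\ell$, such that $\tau'$ is nondecreasing, $\tau'(0)=0$, and $\tau'>0$ on $(0,\infty)$. Define

$$X(s)=\int_0^sH'(\tau(y))\,dy.$$

Then $|\tau(s)-s|\le\ell$, $X(s)=H(s)-H(0)+O(\ell^2)$, and $X''(s)=\tau'(s)H''(\tau(s))$. Fix $\ell$ so small that

$$\langle H''(\tau(s)),X(t)-X(s)\rangle\ge\tfrac12\qquad(|t-s|\ge1).$$

For $|t-s|\le1$, the same inner product equals

$$\int_s^tG(\tau(y)-\tau(s))\,dy\ \ge\ \int_s^t(\tau(y)-\tau(s))\,dy\ \ge\ \frac{\tau'(s/2)}8(t-s)^2.$$

The last step keeps only the half of the interval nearest $s$, where $\tau'\ge\tau'(s/2)$. In both cases,

$$\langle X''(s),X(t)-X(s)\rangle\ge\tfrac18\tau'(s)\tau'(s/2)\,\Delta(s,t)^2. \tag{34}$$

Choose $F$ smooth and nondecreasing, with $F(s)=s^2$ on $[0,1]$ and $F(s)=2$ for $s\ge2$. Let $S(s,t)$ be the left side of (33) with $m=0$. Taylor's theorem and boundedness give $|S(s,t)|\le C\Delta(s,t)^2$.

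For $s,t\le1$, we have $S=(1+O(s))(t-s)^2$. For $s\le1\le t$, we have $S\ge1-O(s)$. Thus there is $\bar s>0$ such that $S\ge\Delta^2/2$ whenever $s\le\bar s$. For those $s$, (33) follows because (34) is nonnegative. For $s\ge\bar s$, the coefficient in (34) is bounded below by a positive constant, so (33) holds once $m_*$ is large enough. □

### C.2 The discrete trajectory

Put

$$\epsilon=\left(\frac{\sqrt{\mu L}}A\right)^{1/2},\qquad\Pi=\frac{C_1A}{\sqrt\kappa},\qquad n=\lfloor A-(m_*+3)\Pi\rfloor,$$

where the absolute constant $C_1$ will be chosen below. Since $P\le A$ always holds, it suffices to treat $\kappa$ so large that $\Pi\le A/(2m_*+6)$. Take $A$ large enough that $\Pi\ge1$, $n\ge1$, $A\epsilon\ge1$, and $\epsilon$ is small. The constants in the estimates below use only $\Pi\le A$, so they do not depend on $C_1$.

Set $s_0=0$, and let $s_{t+1}$ be the first parameter after $s_t$ with $\|X(s_{t+1})-X(s_t)\|=\epsilon$. Because $X$ has unit speed,

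$$\|X(s+u)-X(s)\|^2=u^2-\tfrac1{12}\|X''(s)\|^2u^4+O(|u|^5).$$

The sequence therefore exists, and its gaps lie in $[\epsilon,2\epsilon]$. For $t\ge1$, both gaps adjacent to $s_t$ equal

$$\epsilon+\tfrac1{24}\|X''(s_t)\|^2\epsilon^3+O(\epsilon^4). \tag{35}$$

For $t\ge0$, define $x_t=X(s_t)/\epsilon$ and $f_t=\Pi F(s_t)$. For $t\ge1$, define

$$v_t=x_t-x_{t-1},\qquad r_t=A-t-\frac{f_t+f_{t-1}-f_1}2,\qquad y_t=r_tv_t-(r_{t+1}+1)v_{t+1},$$

and put $y_0=0$. Then $\|v_t\|=1$, $r_1=A-1$, and $m_*\Pi\le r_t\le2A$ for $1\le t\le n+1$.

Let $m_t=(r_t+r_{t+1}+1)/2$ for $t\ge1$, and let $m_0=m_1$. Since $r_t-r_{t+1}-1=(f_{t+1}-f_{t-1})/2$,

$$y_t=\frac{f_{t+1}-f_{t-1}}2\cdot\frac{v_t+v_{t+1}}2-m_t(v_{t+1}-v_t)\qquad(t\ge1).$$

Taylor expansion with (35) gives

$$\frac{f_{t+1}-f_{t-1}}2=\Pi\epsilon\big(F'(s_t)+O(\epsilon^2)\big),\qquad\frac{v_t+v_{t+1}}2=X'(s_t)+O(\epsilon^2),$$

and $v_{t+1}-v_t=\epsilon X''(s_t)+O(\epsilon^3)$. Hence

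$$y_t=\epsilon\big(\Pi F'(s_t)X'(s_t)-m_tX''(s_t)\big)+O(A\epsilon^3)\qquad(0\le t\le n). \tag{36}$$

The case $t=0$ holds because $F'(0)=0$ and $X''(0)=0$.

### C.3 Interpolation and the loss bound

Fix distinct $i,j\in\{0,\dots,n\}$ and write $\Delta=\Delta(s_i,s_j)\ge\epsilon$. We have $\|x_j-x_i\|\le C\Delta/\epsilon$. Apply (33) with $m=m_i/\Pi\ge m_*$ and use (36). For large $A$,

$$f_j-f_i-\langle y_i,x_j-x_i\rangle\ge\frac\Pi2\Delta^2-CA\epsilon^2\Delta\ge\frac\Pi4\Delta^2. \tag{37}$$

The last step holds because $\epsilon\to0$ while $\Pi/A$ is fixed.

Next, $|m_{t+1}-m_t|\le1+C\Pi\epsilon\le CA\epsilon$ and $0\le m_t\le3A$ on this range of indices. Thus $|m_j-m_i|\le CA\Delta$, and (36) gives $\|y_j-y_i\|\le CA\epsilon\Delta$. Since $L\ge2\mu$, the right side of (32) is at most

$$2\mu\|x_j-x_i\|^2+\frac2L\|y_j-y_i\|^2\le C\left(\frac\mu{\epsilon^2}+\frac{A^2\epsilon^2}L\right)\Delta^2=\frac{C_2A}{\sqrt\kappa}\Delta^2,$$

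with $C_2$ independent of $C_1$. Choose $C_1=4C_2$. Then (37) verifies (32).

The interpolation theorem now provides an $L$-smooth, $\mu$-strongly convex function $f$ on $\operatorname{span}\{x_1,\dots,x_{n+1}\}$ with the prescribed values and gradients. Since $x_0=0$, $y_0=0$, and $f_0=0$, it satisfies (2).

Run (1) on $f$ with the outlier $g_0=-Av_1$. The first step produces $x_1=v_1$ and $e_1=-r_1v_1$. By the definition of $y_t$ and (6), induction shows that the state at time $t$ is exactly $(x_t,-r_tv_t)$ for $1\le t\le n$. Through time $n$, the loss is at most $2\Pi$. Afterward, (12) bounds it by

$$\mathcal V_n=f_n+r_n\le(m_*+7)\Pi.$$

Therefore $P\le CA/\sqrt\kappa$, which proves Theorem 2(b). □
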